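\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\setenumerate[1]{label=(\roman*)}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Alg}[1]{\textsc{#1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Efficient high-probability tracking for linear bandits\\ and the price of confidence}
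\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear bandits on a polytope in $\R^n$ given by a linear optimization oracle, \citet{BP} proved a high-probability regret of $O(T^{2/3})$ against adaptive adversaries. We determine the optimal regret in this model, up to a factor $O(\ln^{5/2}T)$, in terms of the dimension $n$, the horizon $T$, the failure probability $\delta$, the number $Q$ of oracle calls, and the number $S$ of pieces of a changing comparator. Once $Q$ exceeds a fixed polynomial, it is
\[
\min\Biggl\{T,\ n\sqrt{T\Bigl(S+\frac{\ln(1/\delta)}{\min\{n,\ln Q\}}\Bigr)}\Biggr\}.
\]
In particular, a polynomial-time algorithm has tracking regret $\tilde O(n\sqrt{ST})$ with high probability against adaptive adversaries. At very high confidence efficiency has a price: for $\delta=e^{-n}$ it costs a factor $\sqrt n$, up to logarithms.
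\end{abstract}

\section{Introduction}

In the linear bandit problem a forecaster repeatedly picks an action $x_t$ from a set $A\subseteq\R^n$, while an adversary who has seen all earlier actions picks a loss vector $L_t$. Only the number $L_t\tp x_t$ is revealed. The regret on an interval $I$ of rounds is
\[
\Reg(I)\coloneqq\max_{u\in A}\sum_{t\in I}L_t\tp(x_t-u),
\]
and the quantity we bound is
\[
R_S(T)\coloneqq\max\Bigl\{\sum_j\Reg(I_j)\ \Big|\ I_1,I_2,\dotsc\subseteq[1,T]\text{ are at most $S$ disjoint intervals}\Bigr\}.
\]
Already $R_1(T)$ dominates the ordinary regret $\Reg([1,T])$. In general $R_S(T)$ dominates the \emph{tracking regret}, i.e., the regret against the best action sequence with fewer than $S$ switches.

In combinatorial applications $A$ is too large to be listed, but linear functions can be optimized over it. \citet[Theorem~3.1]{BP} showed that such an oracle suffices for a high-probability bound. Their version of \Alg{CombEXP} \citep{Combes} has ordinary regret $O(T^{2/3})$ and makes $O(T^3)$ oracle calls, with constants depending on the geometry of $A$. Algorithms that enumerate $A$ do better, which raises the question of what is really lost by having only an oracle. We show that, up to logarithms, nothing is lost in $T$, $n$ or $S$, while there is an unavoidable loss in the confidence, whose size we determine.

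\subsection*{Related work}

High-probability regret $\tilde O(n^{3/2}\sqrt T)$ was obtained by \citet{Bartlett} with an inefficient algorithm. \citet{AR} proposed a recipe based on linear bonuses, and \citet{Lee} gave the first efficient algorithm with $\sqrt T$ regret on general sets. The closest work is \citet{ZL}. They prove $\tilde O(n^2\sqrt T)$ in polynomial time. Without an efficient implementation they prove $\tilde O(n\sqrt T)$ via the log-determinant, and $\tilde O(\sqrt{nT\ln(|A|/\delta)})$ via exponential weights; see also \citet{DiGu}. For the more general bandit convex optimization problem, the rate $\tilde O(n^{3/2}\sqrt T)$ has recently been reached \citep{BCO}. Efficient near-optimal high-probability algorithms exist for special sets, such as the ball \citep{Mayo} and $m$-sets \citep{msets}. For general sets, the efficient algorithms of \citet{HK}, \citet{Ito} and \citet{Wei} bound the expected regret against a comparator fixed in advance.

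Tracking with bandit feedback goes back to \citet{Auer}. \citet{Luo} treat linear bandits against oblivious adversaries. They prove $\tilde O(\sqrt{nST})$ on $\ell_p$-balls with $1<p\le2$, and note that exponential weights with uniform mixing gives $\tilde O(n\sqrt{ST})$. Like them we take $S$ as an input. This cannot be avoided against adaptive adversaries \citep{MZ}, although it can for multi-armed bandits against oblivious ones \citep{Zhang}.

The lower bounds $\Omega(n\sqrt T)$ of \citet{DHK} and $\Omega(\sqrt{nT\ln(1/\delta)})$ of \citet{GL} are statistical. We know of no earlier bound relating the confidence to the number of oracle calls.

\subsection*{Contribution}

\begin{enumerate}
\item \emph{Tracking with high probability.} For every $1\le k\le n$ we give an any-time algorithm that achieves
\[
R_S(T)=O\Biggl(n\sqrt{T\Bigl(S+\frac{\ln(1/\delta)}{k}\Bigr)}\,\ln^{5/2}(2T)\Biggr)
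\]
with probability $1-\delta$ against adaptive adversaries, using $O(e^kn^4T^3\ln(2/\delta))$ oracle calls (Theorem~\ref{thm:main}). No geometric parameter of $A$ appears. The special case $S=k=1$ already improves the regret of \citet{BP} at the same power of $T$ in the oracle complexity. It also improves the dimension dependence of the efficient high-probability bounds for general sets listed above.

\item \emph{The price of confidence.} A matching lower bound holds for every algorithm making $Q$ oracle calls, with $k=\min\{n,\ln Q\}$ (Theorem~\ref{thm:lower}). Hence, up to logarithms in $n$ and $T$, the confidence term is $n\sqrt{T\ln(1/\delta)}$ for polynomially many calls, compared with $\sqrt{nT\ln(1/\delta)}$ for unlimited calls.
\end{enumerate}

\subsection*{Outline}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:upper} presents and analyzes the algorithm, and Section~\ref{sec:lower} proves the lower bound. The Appendix supplies a full-information algorithm (Section~\ref{sec:track}), two Gaussian inequalities (Section~\ref{sec:conc}), and the construction of the sampling distribution (Section~\ref{sec:design}).

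\section{Preliminaries}\label{sec:prelim}

The action set $A\subseteq\R^n$ is finite, with convex hull $P$. The oracle maps an objective $c$ to a vertex $\opt(c)$ of $P$ attaining $h(c)\coloneqq\max_{x\in A}c\tp x$, with a fixed rule for ties. We write $|c|_A\coloneqq\max_{x\in A}|c\tp x|$, and assume only that $|L_t|_A\le1$. The vector $L_t$ may depend on everything that happens before $x_t$ is drawn. Running times refer to real arithmetic with exact sampling of uniform and Gaussian variables.

For the upper bound we first change coordinates. Append a coordinate $1$ to every action and pass to the linear span, of dimension $d\le n+1$. A basis of actions is found with $O(n^2)$ oracle calls, by repeatedly optimizing in both directions along a basis of the orthogonal complement of the actions found so far. With $O(d^2\ln d)$ further calls, the algorithm of \citet{AK} finds a basis of actions in which every action has coefficients in $[-2,2]$. In this basis
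\begin{equation}\label{eq:normal}
e_1,\dots,e_d\in A\subseteq[-2,2]^d,\qquad \one\tp x=1\quad\text{for all }x\in A.
\end{equation}
In particular $\|c\|_\infty\le|c|_A$. We assume $d\ge2$, since otherwise there is only one action. Except in Section~\ref{sec:lower}, we work in these coordinates.

We write $\|x\|_B^2\coloneqq x\tp Bx$, and $z$ always denotes a standard Gaussian vector independent of everything else. Intervals consist of integers, and a \emph{dyadic} interval has the form $(i2^j,(i+1)2^j]$. The $O$-notation hides absolute constants only, except in the discussion of earlier work; $\tilde O$ also hides logarithms.

\section{A high-probability tracking bound for \Alg{ProbeBand}}\label{sec:upper}

The algorithm runs in phases of lengths $1,2,4,\dotsc$, restarting in each. We describe a phase of length $T$, with rounds numbered $1,\dots,T$. Replace $k$ by $\min\{k,d\}$ and set
\begin{equation}\label{eq:param}
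\Lambda\coloneqq1+\log_2T,\quad
M\coloneqq\Lambda^{-5/2}\sqrt{\frac{T}{S+\ln(1/\delta)/k}},\quad
\delta_0\coloneqq\frac{\delta}{6T},\quad
\varepsilon\coloneqq\frac{e^{-k}}{(4dM)^2}.
\end{equation}
Here $1/M$ is the learning rate. If $M<14d$, the phase is spent playing an arbitrary fixed action.

Otherwise we run Algorithm~\ref{alg:main}. As in \Alg{CombEXP}, a full-information algorithm proposes a mean $\hat x_t$, and we sample from a distribution $q_t$ with approximately this mean. If $C_t$ is the second moment matrix of $q_t$, the estimated loss of an action $x$ has variance at most $\|x\|_{C_t^{-1}}^2$. Following \citet{AR} and \citet{ZL}, we offset this variance by a bonus, which here is a linear function $f_t$. We say that a pair $(C,f)$ \emph{covers} $x$ if
\[
\|x\|_{C^{-1}}^2\le f\tp x .
\]

Checking that all actions are covered amounts to maximizing a convex quadratic over $A$, which the oracle cannot do efficiently. The main point of the analysis is that it suffices to cover certain random actions, the maximizers of simulated estimation errors. For an interval $I$ put
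\[
V_I\coloneqq\sum_{t\in I}C_t^{-1},\qquad F_I\coloneqq\sum_{t\in I}f_t,\qquad I_t\coloneqq I\cap[1,t].
\]
A \emph{probe} of round $t$ is a random action
\begin{equation}\label{eq:probe}
\opt\bigl(V_{I_t}V_{J_t}^{-1/2}z-\beta F_{I_t}\bigr),
\end{equation}
where $t\in I\subseteq J\subseteq[1,T]$ with $I,J$ dyadic, and $\beta\in[T^{-2},1]$ is a power of two. There are $O(\Lambda^3)$ probes. They depend on the pair $(C_t,f_t)$ being chosen, so \Alg{Design} (Algorithm~\ref{alg:design}) improves a candidate pair until it covers a fresh sample of its own probes.

\begin{algorithm}
\caption{\Alg{ProbeBand}, one phase}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE linear optimization oracle, parameters \eqref{eq:param} with $M\ge14d$
\STATE Start \Alg{Track} (Algorithm~\ref{alg:track}) with horizon $T$ and failure probability $\delta_0$.
\FOR{$t=1$ \TO $T$}
\STATE Get a distribution $p_t$ from \Alg{Track}, and let $\hat x_t$ be its mean.
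\STATE $(q_t,C_t,f_t)\leftarrow\Alg{Design}(p_t)$. The test sample for a candidate $(C,f)$ consists of $\lceil\varepsilon^{-1}\ln(T^4/\delta_0)\rceil$ fresh draws of every probe \eqref{eq:probe}, computed with $(C,f)$ in place of $(C_t,f_t)$.
\STATE Play $x_t\sim q_t$ and observe $\ell_t\coloneqq L_t\tp x_t$.
\STATE $\hat L_t\leftarrow\ell_tC_t^{-1}x_t$
\STATE Pass the loss vector $(\hat L_t-f_t/M)/(4M)$ to \Alg{Track}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[High-probability tracking against adaptive adversaries]\label{thm:main}
Let $S\ge1$, $1\le k\le n$ and $0<\delta<1$. For every action set and every adaptive adversary, \Alg{ProbeBand} has the following properties.
\begin{enumerate}
\item \emph{Regret bound.} With probability at least $1-\delta$, simultaneously for all $T\ge1$,
\[
R_S(T)=O\Biggl(n\sqrt{T\Bigl(S+\frac{\ln(1/\delta)}{k}\Bigr)}\,\ln^{5/2}(2T)\Biggr).
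\]
\item \emph{Complexity.} The first $T$ rounds take $O(e^kn^4T^3\ln(2/\delta))$ oracle calls, and $e^k\operatorname{poly}(n,T,\ln(2/\delta))$ further operations.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Until the last step we consider one phase with $M\ge14d$. Thus $k\le d$ and $28\le M\le\sqrt T/\Lambda^{5/2}$. Let $\mathcal F_t$ be generated by everything preceding the draw of $x_t$, including $p_t$, $q_t$, $f_t$ and $L_t$, and let $\E_t$ denote expectation given $\mathcal F_t$. Put $\omega_t\coloneqq\E_{x\sim p_t}(\hat L_t\tp x)^2$.

Fix a dyadic interval $J=(a,b]$. For $u\in A$ we split the regret into three parts:
\begin{multline}\label{eq:master}
\sum_{t\in J}L_t\tp(x_t-u)
=\underbrace{\sum_{t\in J}\Bigl(\hat L_t\tp(\hat x_t-u)+\frac{f_t\tp u-4\omega_t}{M}\Bigr)}_{\text{Lemma~\ref{lem:est}}}\\
+\underbrace{\sum_{t\in J}\Bigl(L_t\tp x_t-\hat L_t\tp\hat x_t+\frac{4\omega_t}{M}\Bigr)}_{\text{Lemma~\ref{lem:played}}}
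+\underbrace{\sum_{t\in J}\Bigl(\hat L_t-L_t-\frac{f_t}{M}\Bigr)\tp u}_{\text{Lemmas~\ref{lem:gauss} and~\ref{lem:comparator}}}.
\end{multline}
For $t\in J$ and $I\subseteq J$ we abbreviate
\[
W_t\coloneqq V_{J_t},\qquad r_t\coloneqq\tr(W_t^{-1}C_t^{-1}),\qquad r_I\coloneqq\sum_{t\in I}r_t .
\]
Round $t$ is \emph{sound} if each of its probes is covered by $(C_t,f_t)$ with probability at least $1-\varepsilon$ over $z$. This event belongs to $\mathcal F_t$. An interval is sound if all its rounds are.

\begin{lemma}[Basic bounds]\label{lem:basic}
For all $t$ and all $x\in A$,
\begin{gather}
0\le f_t\tp x\le2M,\qquad f_t\tp\hat x_t\le6d,\qquad |L_t\tp(\E_tx_t-\hat x_t)|\le14d/M,\label{eq:b1}\\
\E_t\hat L_t=L_t,\qquad \E_t\hat L_t\hat L_t\tp\preceq C_t^{-1},\qquad |\hat L_t|_A\le2M,\qquad \E_t\omega_t\le6d,\label{eq:b2}\\
\|x\|_{C_t^{-1}}^2\le4dM,\qquad r_J=O(d\Lambda).\label{eq:b3}
\end{gather}
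With probability at least $1-\delta_0$ all rounds are sound.
\end{lemma}
\begin{proof}
Proposition~\ref{prop:design} gives \eqref{eq:b1} and $|\hat L_t|_A\le2M$. The moments of $\hat L_t$ follow from $\E_tx_tx_t\tp=C_t$ and $|\ell_t|\le1$. As $\supp p_t$ is covered, $\E_t\omega_t\le\E_{x\sim p_t}\|x\|^2_{C_t^{-1}}\le f_t\tp\hat x_t$.

Since $e_i\in\supp q_t$, the same proposition gives $|e_i\tp C_t^{-1}x|\le2M$, so $\|x\|^2_{C_t^{-1}}\le2M\|x\|_1\le4dM$. We have $r_{a+1}=d$, and $r_t\le\ln\det W_t-\ln\det W_{t-1}$ for later $t$ by concavity. The diagonal entries of $W_b$ are at most $2MT$, and those of $W_{a+1}^{-1}=C_{a+1}$ are at most $4$. Hence $r_J\le d+d\ln(8MT)$.

Finally, a candidate that would make its round unsound passes the test with conditional probability at most $\delta_0/T^4$. There are at most $22d^2M^2\ln M\le T^3$ candidates per round.
\end{proof}

The first two parts of \eqref{eq:master} are routine.

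\begin{lemma}\label{lem:est}
With probability at least $1-\delta_0$, for all dyadic $J$ and all $u\in A$, the first part of \eqref{eq:master} is at most $O(d|J|/M+dM\Lambda)$.
\end{lemma}
\begin{proof}
The vectors passed to \Alg{Track} have $|\cdot|_A$-norm at most $1$. Proposition~\ref{prop:track}, multiplied by $4M$, gives
\[
\sum_{t\in J}(\hat L_t-f_t/M)\tp(\hat x_t-u)\le\frac{7}{4M}\sum_{t\in J}(2\omega_t+8)+O(dM\Lambda).
\]
It remains to use $f_t\tp\hat x_t\le6d$.
\end{proof}

\begin{lemma}\label{lem:played}
Let $v\ge0$. Given $\mathcal F_{a+1}$, with probability at least $1-e^{-v}$ the second part of \eqref{eq:master} is at most $O(d|J|/M+Mv)$.
\end{lemma}
\begin{proof}
Let $X_t$ be the summand. As $(\hat L_t\tp\hat x_t)^2\le\omega_t\le4M^2$, Lemma~\ref{lem:basic} gives
\[
|X_t|\le19M,\qquad \E_tX_t\le38d/M,\qquad \E_tX_t^2\le3(1+65\,\E_t\omega_t)=O(d).
\]
From $e^x\le1+x+x^2$ for $x\le1$ we get $\E_t\exp(X_t/(19M))\le\exp(O(d/M^2))$. Multiply over $t\in J$ and apply Markov's inequality.
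\end{proof}

The third part must be bounded for all $u$ at once, including actions that were never covered. We first show that soundness controls Gaussian errors. The parameter $k$ enters as the squared length of a shift that can be tolerated.

Let $I=(a',s]\subseteq J$ be dyadic, and let $\beta$ be one of the values in \eqref{eq:probe}. With $h_+\coloneqq\max\{h,0\}$, define
\[
\psi_I(y)\coloneqq h_+\bigl(V_IW_s^{-1/2}y-\beta F_I\bigr),\qquad
B_I\coloneqq W_s^{-1/2}V_IW_s^{-1/2},\qquad
\gamma_I\coloneqq\frac{r_I}{4\beta}+\beta|I|.
\]
These are $\mathcal F_s$-measurable. The function $\psi_I$ is convex and nonnegative, and $\psi_I(0)=0$ by \eqref{eq:b1}. Moreover $B_I\preceq\Id$ and $\tr B_I\le r_I$.

\begin{lemma}\label{lem:gauss}
If $I$ is sound, then for every $y$ with $\|y\|_2^2\le k$,
\[
\psi_I(y)\le\E_z\psi_I(y+z)\le\gamma_I+\frac{\|y\|_{B_I}^2}{4\beta}.
\]
\end{lemma}
\begin{proof}
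The first inequality is Jensen's. The second is a be-the-leader induction in the style of \citet{KV}. For $t\in I$ let
\[
\xi\coloneqq W_s^{-1/2}y,\qquad Z_t\coloneqq\xi+W_t^{-1/2}z,\qquad \Psi_t\coloneqq\E_zh_+(V_{I_t}Z_t-\beta F_{I_t}),
\]
and put $\Psi_{a'}\coloneqq0$. We have to bound $\Psi_s$. With $x\coloneqq\opt(V_{I_t}Z_t-\beta F_{I_t})$,
\begin{align*}
h_+(V_{I_t}Z_t-\beta F_{I_t})
&\le h_+(V_{I_{t-1}}Z_t-\beta F_{I_{t-1}})+\bigl(x\tp C_t^{-1}Z_t-\beta f_t\tp x\bigr)_+\\
&\le h_+(V_{I_{t-1}}Z_t-\beta F_{I_{t-1}})+\frac{\|Z_t\|^2_{C_t^{-1}}}{4\beta}+\beta\bigl(\|x\|^2_{C_t^{-1}}-f_t\tp x\bigr)_+ .
\end{align*}
The first term has expectation at most $\Psi_{t-1}$. Indeed, it vanishes for $t=a'+1$. For later $t$, the law of $Z_{t-1}$ is that of $Z_t$ plus an independent centered Gaussian, as $W_t^{-1}\preceq W_{t-1}^{-1}$, so Jensen's inequality applies. The second term has expectation $(\|\xi\|^2_{C_t^{-1}}+r_t)/(4\beta)$.

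For the third term, note that $x$ is the probe \eqref{eq:probe} with $z$ shifted by $W_t^{1/2}\xi$. The shift has squared length at most $\|\xi\|^2_{W_s}\le k$, so its likelihood ratio has second moment at most $e^k$. By Cauchy--Schwarz, $x$ is uncovered with probability at most $\sqrt{e^k\varepsilon}=1/(4dM)$. By \eqref{eq:b1} and \eqref{eq:b3} the third term thus has expectation at most $\beta$. Summing over $t\in I$ finishes the proof, since $\|\xi\|_{V_I}=\|y\|_{B_I}$.
\end{proof}

The actual error is not Gaussian, and its covariance is influenced by an adversary who has seen the earlier errors. We therefore split it into pieces, each dominated by a Gaussian whose covariance is known before the piece begins.

\begin{lemma}\label{lem:comparator}
Let $E_J$ be the maximum over $u\in A$ of the third part of \eqref{eq:master}. There is an absolute constant $c$ such that for all $v\ge0$,
\[
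\Prob\Bigl[J\text{ is sound and }E_J>c\Bigl(\frac{|J|}{M}+dM\Lambda^3\Bigl(\Lambda+\frac vk\Bigr)\Bigr)\ \Big|\ \mathcal F_{a+1}\Bigr]\le e^{-v}.
\]
\end{lemma}
\begin{proof}
All probabilities are conditional on $\mathcal F_{a+1}$. Put
\[
v'\coloneqq v+\ln(24MT^2),\qquad \sigma\coloneqq\sqrt{1+4v'/k},
\]
so that $\sigma^2=O(\Lambda+v/k)$. As $E_J\le3MT$ always holds, we may assume $v'\le kT$. Let $\beta$ be the largest power of two with $18\sigma\Lambda\beta\le1/M$. Then $1\ge\beta\ge1/(82T)\ge T^{-2}$, so $\beta$ occurs in \eqref{eq:probe}.

\emph{Step 1: symmetrization.} We use a tangent sequence \citep[see][]{PG}. In each round draw a second, independent action $x_t'\sim q_t$, which has no influence on the game. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the earlier $x'_j$, and set
\[
D_t\coloneqq\hat L_t-(L_t\tp x_t')C_t^{-1}x_t',\qquad E_J'\coloneqq\max_{u\in A}\sum_{t\in J}(D_t-f_t/M)\tp u .
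\]
Given $\mathcal G_t$, the vector $D_t$ is symmetric, with second moment matrix at most $2C_t^{-1}$. Also $|D_t|_A\le4M$, so $E_J'\le4MT$. Given the whole game, $D_t$ has mean $\hat L_t-L_t$. Markov's and Jensen's inequalities therefore give, for every number $R\ge0$,
\[
\Prob[J\text{ sound},\,E_J>R+1]\le\E\bigl[1_{J\text{ sound}}(E_J'-R)_+\bigr]\le4MT\,\Prob[J\text{ sound},\,E_J'>R].
\]
So it suffices to prove that, outside an event of probability $6Te^{-v'}$, soundness of $J$ implies
\begin{equation}\label{eq:goal}
E_J'\le O\bigl(|J|/M+\sigma^2dM\Lambda^3\bigr).
\end{equation}

\emph{Step 2: dyadic splitting.} For $t\in J$, the binary expansion of $t-a$ partitions $(a,t]$ into dyadic intervals of decreasing lengths. Let $\mathcal I$ be the set of intervals occurring in these partitions. It consists of the $I=(s-2^j,s]\subseteq J$ with $(s-a)/2^j$ an odd integer, and such an $I$ occurs exactly for
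\[
t\in I^+\coloneqq[s,s+2^j)\cap J .
\]
A \emph{level} is the set of all $I\in\mathcal I$ of one length. There are at most $\Lambda$ levels. Within a level the intervals $I$ are disjoint, and so are the $I^+$. Below, $s$ always denotes the right endpoint of $I$.

For $t\in I^+$ put
\[
X_{I,t}\coloneqq W_s^{1/2}W_t^{-1}D_t,\qquad
\Gamma_{I,t}\coloneqq W_s^{1/2}W_t^{-1}C_t^{-1}W_t^{-1}W_s^{1/2}.
\]
Since $W_t=\sum_{I:\,t\in I^+}V_I$, we have the identity
\begin{equation}\label{eq:split}
D_t=\sum_{I:\,t\in I^+}V_IW_s^{-1/2}X_{I,t}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:Gamma}
\E[X_{I,t}X_{I,t}\tp\mid\mathcal G_t]\preceq2\Gamma_{I,t},\qquad \tr\Gamma_{I,t}\le r_t,\qquad \sum_{t\in I^+}\Gamma_{I,t}\preceq2\,\Id .
\end{equation}
The second bound follows from $W_s\preceq W_t$. For the third, $\Gamma_{I,s}\preceq\Id$, and the terms with $t>s$ telescope by $W_t^{-1}C_t^{-1}W_t^{-1}\preceq W_{t-1}^{-1}-W_t^{-1}$. After conjugation by $W_t^{1/2}$, the latter is the inequality $N\preceq(\Id-N)^{-1}-\Id$ for $0\preceq N\prec\Id$.

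\emph{Step 3: discarding a few rounds.} We need the last bound of \eqref{eq:Gamma} for the realized products $X_{I,t}X_{I,t}\tp$. We enforce it, in the analysis only, by a barrier argument in the spirit of \citet{BSS} and \citet{CMP}. Each $I\in\mathcal I$ has a budget matrix $G_I$, initially $16\,\Id$. In round $t$, for every $I$ with $t\in I^+$, add $16\Gamma_{I,t}$ to $G_I$ and then put
\[
\chi_{I,t}\coloneqq\min\bigl\{\tfrac12,\ X_{I,t}\tp G_I^{-1}X_{I,t}\bigr\},\qquad \rho_{I,t}\coloneqq\tr(G_I^{-1}\Gamma_{I,t}).
\]
If all these $\chi_{I,t}$ are less than $1/2$, the round is \emph{kept}, and we subtract $X_{I,t}X_{I,t}\tp$ from each of these $G_I$. Otherwise it is \emph{discarded}. The budgets stay positive definite, so by \eqref{eq:Gamma}
\begin{equation}\label{eq:QV}
\sum_{t\in I^+\text{ kept}}X_{I,t}X_{I,t}\tp\preceq48\,\Id .
\end{equation}

An addition raises $\ln\det G_I$ by at least $16\rho_{I,t}$, by concavity. A subtraction lowers it by $-\ln(1-\chi_{I,t})\le2\chi_{I,t}$. The net increase is at most $\ln\det(\Id+\sum_t\Gamma_{I,t})\le\sum_{t\in I^+}r_t$. Summing over the pairs $(I,t)$ of one level, in which each $t$ occurs at most once, we obtain
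\[
16\sum\rho_{I,t}\le2\sum\chi_{I,t}+r_J .
\]
On the other hand, $\E[e^{\chi_{I,t}}\mid\mathcal G_t]\le1+2\,\E[\chi_{I,t}\mid\mathcal G_t]\le e^{4\rho_{I,t}}$. Hence $\sum\chi_{I,t}\le4\sum\rho_{I,t}+v'$ except with probability $e^{-v'}$. The two inequalities give $2\sum\chi_{I,t}\le r_J+4v'$.

Thus, except with probability $\Lambda e^{-v'}$, at most $\Lambda(r_J+4v')$ rounds are discarded. Since $4v'\le k\sigma^2\le d\sigma^2$, we then have
\begin{equation}\label{eq:discard}
\sum_{t\text{ discarded}}|D_t|_A\le4M\Lambda(r_J+4v')=O(\sigma^2dM\Lambda^2).
\end{equation}

\emph{Step 4: comparison with Gaussians.} Let $Y_I\coloneqq\frac19\sum_{t\in I^+\text{ kept}}X_{I,t}$. Whether round $t$ is kept does not depend on the sign of $D_t$, so the summands remain conditionally symmetric. By \eqref{eq:QV}, Lemma~\ref{lem:cx} and $48\le\frac2\pi9^2$,
\begin{equation}\label{eq:cx}
\E[\varphi(Y_I)\mid\mathcal G_s]\le\E_z\varphi(z)
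\end{equation}
for every nonnegative convex function $\varphi$ that is $\mathcal G_s$-measurable. We apply this twice.

First take $\varphi(y)=\exp(\|y\|^2_{B_I}/4)$. Its Gaussian mean is $\det(\Id-B_I/2)^{-1/2}\le e^{r_I/2}$. Within a level each $Y_I$ is determined before the next $I^+$ begins, so the product of the variables $\exp(\|Y_I\|^2_{B_I}/4-r_I/2)$ has mean at most $1$. Except with probability $\Lambda e^{-v'}$, every level therefore satisfies
\begin{equation}\label{eq:quad}
\sum_I\|Y_I\|^2_{B_I}\le2r_J+4v'\le\sigma^2(2r_J+k).
\end{equation}

Second, suppose that $I$ is sound, which is an event in $\mathcal G_s$. The set
\[
K_I\coloneqq\Bigl\{y\ \Big|\ \psi_I(y)+\frac{\|y\|^2_{B_I}}{4\beta}\le4\gamma_I\Bigr\}
\]
is closed, convex and contains $0$. By Lemma~\ref{lem:gauss} at $y=0$ and Markov's inequality, its Gaussian measure is at least $1/2$. Apply \eqref{eq:cx} and Theorem~\ref{thm:Maurey} to $\varphi(y)=\exp(\dist(y,K_I)^2/4)$. As $|\mathcal I|\le2T$, except with probability $4Te^{-v'}$ every sound $I$ satisfies $\dist(Y_I,K_I)^2\le4v'$. In that case
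\[
Y_I/\sigma=y_1+y_2\qquad\text{with } y_1\in K_I \text{ and } \|y_2\|_2^2\le k .
\]
Lemma~\ref{lem:gauss} applies to $y_2$, and $\|y_2\|^2_{B_I}\le2\|y_1\|^2_{B_I}+2\|Y_I\|^2_{B_I}/\sigma^2$. Hence for all $u\in A$,
\begin{equation}\label{eq:piece}
\frac1\sigma u\tp V_IW_s^{-1/2}Y_I\le2\beta F_I\tp u+\psi_I(y_1)+\psi_I(y_2)\le2\beta F_I\tp u+9\gamma_I+\frac{\|Y_I\|^2_{B_I}}{2\beta\sigma^2}.
\end{equation}

\emph{Step 5: summation.} The exceptional events have total probability at most $(2\Lambda+4T)e^{-v'}\le6Te^{-v'}$. Suppose that none occurs and that $J$ is sound. We sum \eqref{eq:piece} level by level, using \eqref{eq:split}, \eqref{eq:quad} and $f_t\tp u\ge0$:
\begin{align*}
\sum_{t\text{ kept}}D_t\tp u=9\sum_{I\in\mathcal I}u\tp V_IW_s^{-1/2}Y_I
&\le9\sigma\Lambda\Bigl(2\beta F_J\tp u+9\beta|J|+\frac{4r_J+k}{\beta}\Bigr)\\
&\le\frac{F_J\tp u}{M}+O\Bigl(\frac{|J|}{M}+\sigma^2dM\Lambda^3\Bigr).
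\end{align*}
Together with \eqref{eq:discard} this is \eqref{eq:goal}.
\end{proof}

We now combine the intervals so that the confidence term is paid only once. Let $\Sigma_J$ be the sum of $E_J$ and the second part of \eqref{eq:master}. For a large absolute constant $c$ put
\[
U_J\coloneqq1_{J\text{ sound}}\cdot\frac{\bigl(\Sigma_J-c\,d|J|/M-c\,dM\Lambda^4\bigr)_+}{c\,dM\Lambda^3/k}.
\]
By Lemmas~\ref{lem:played} and~\ref{lem:comparator} and $k\le d$, we have $\Prob[U_J>v\mid\mathcal F_{a+1}]\le2e^{-v}$ for all $v\ge0$. Thus $\E[e^{U_J/2}\mid\mathcal F_{a+1}]\le3$. As $U_J$ is determined by the end of $J$, any fixed family of $m$ disjoint dyadic intervals satisfies $\E\exp(\sum_JU_J/2)\le3^m$. There are at most $(2T)^m$ such families. So with probability at least $1-\delta_0$, for all $m\ge1$ and all such families,
\[
\sum_JU_J\le2m\ln(12T)+2\ln(1/\delta_0).
\]
Any $S$ disjoint intervals split into $m\le2S\Lambda$ dyadic ones, and $\Reg$ is subadditive under splitting. Including the events of Lemmas~\ref{lem:basic} and~\ref{lem:est}, with probability at least $1-3\delta_0=1-\delta/(2T)$ the phase satisfies
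\begin{equation}\label{eq:phase}
R_S(T)=O\Bigl(\frac{dT}{M}+dM\Lambda^3\Bigl(S\Lambda^2+\frac{\ln(1/\delta)}{k}\Bigr)\Bigr).
\end{equation}
By the choice of $M$ this is $O(dT/M)$. Phases with $M<14d$ obey the same bound, as $R_S(T)\le2T$.

The failure probabilities of the phases add up to at most $\delta$. Any $S$ disjoint intervals meet each phase in at most $S$ intervals, and the bounds $dT/M$ grow at least geometrically from phase to phase. Summing them proves (i); replacing $k$ by $\min\{k,d\}$ was harmless because $d^2/\min\{k,d\}=O(n^2/k)$.

For (ii), recall that $M^2\le T/\Lambda^5$. In each round \Alg{Track} makes $O(dT\Lambda^2\ln(2/\delta))$ oracle calls, which also bounds $|\supp p_t|$. \Alg{Design} runs for $O(d^2T/\Lambda^4)$ iterations, each adding at most one point to the support. An iteration makes $O(e^kd^2T\ln(2/\delta))$ calls for the probes, two calls per support point, and two more. Hence a round takes $O(e^kd^4T^2\ln(2/\delta))$ calls. The remaining work is linear algebra, polynomial per call. Summing over rounds and phases proves (ii). \qed

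\begin{remark}
Unlike \Alg{CombEXP}, the algorithm takes $\delta$ as an input. This can be avoided by using $M=\Lambda^{-5/2}\sqrt{T/S}$ and computing the sample sizes with $e^{-\sqrt T}$ in place of $\delta_0$, which keeps them polynomial for $k=1$. Then \eqref{eq:phase} holds for every $\delta$ with $\delta_0\ge e^{-\sqrt T}$, and for smaller $\delta$ we have $R_S(T)\le2T\le2\sqrt T\ln(1/\delta_0)$. So a single algorithm achieves $O(n\sqrt{ST}\ln^{5/2}(2T)\ln(2/\delta))$ for every $\delta$.
\end{remark}

\section{A lower bound for oracle algorithms}\label{sec:lower}

A \emph{forecaster with $Q$ calls} knows $n$, $T$, $S$ and $\delta$, and has access to $P$ only through the oracle. On every instance it must play points of $P$ and make at most $Q$ calls in $T$ rounds. Its computation is otherwise unrestricted.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,n_0>0$ with the following property. Let $n,T\ge n_0$, $S\ge1$, $Q\ge2$ and $0<\delta\le1/10$. For every forecaster with $Q$ calls there are a finite set $A\subseteq\R^n$, an oracle for it, and a fixed loss sequence with $|L_t|_A\le1$, such that with probability greater than $\delta$,
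\[
R_S(T)\ge c\min\Biggl\{T,\ n\sqrt{T\Bigl(S+\frac{\ln(1/\delta)}{\min\{n,\ln Q\}}\Bigr)}\Biggr\}.
\]
The same bound holds for the tracking regret.
\end{theorem}

If $\sqrt Q$ is at least a large constant times $n^4T^3\ln(2/\delta)$, then Theorem~\ref{thm:main} with $k=\min\{n,\frac12\ln Q\}$ respects the budget $Q$. It matches Theorem~\ref{thm:lower} up to a factor $O(\ln^{5/2}T)$, which is the claim of the abstract.

We treat the two terms separately, with random oblivious instances. The theorem follows by taking the larger bound and fixing the instance by averaging. For the confidence term we hide a vertex behind a small ball, as in oracle lower bounds for approximating the diameter \citep{Brieden}.

\begin{lemma}
Under the assumptions of Theorem~\ref{thm:lower}, there is a random oblivious instance on which, with probability greater than $\delta$,
\[
\Reg([1,T])=\Omega\Biggl(\min\Biggl\{T,\ n\sqrt{\frac{T\ln(1/\delta)}{\min\{n,\ln Q\}}}\Biggr\}\Biggr).
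\]
\end{lemma}
\begin{proof}
Let $m\coloneqq n-1$. With a small absolute constant $c_0>0$, put
\[
\rho\coloneqq\min\Bigl\{2,4\sqrt{\frac{\ln Q}{m}}\Bigr\},\qquad
\Delta\coloneqq\min\Bigl\{\frac18,\frac{c_0}{\rho}\sqrt{\frac{m\ln(1/\delta)}{T}}\Bigr\},\qquad
\alpha\coloneqq\frac{\Delta^2\rho^2}{m}.
\]
Choose a finite set $N$ of unit vectors in $\R^m$ with $\max_{x\in N}y\tp x\ge\frac34\|y\|_2$ for all $y$. Let $w$ be uniform on $\{\pm m^{-1/2}\}^m$, and set
\[
A_0\coloneqq\rho N\times\{1\},\qquad A_w\coloneqq A_0\cup\{(w,1)\}.
\]
A bar denotes the first $m$ coordinates of a vector. A query $y$ with $\bar y=0$ is constant on these sets, and we treat it as the query $e_1$. A query $y$ \emph{reveals} $w$ if $\bar y\tp w\ge\frac34\rho\|\bar y\|_2$. For any other query, $(w,1)$ is strictly suboptimal, and we let the oracles of $A_0$ and $A_w$ give the same answer.

Let $g(x)\coloneqq\sqrt{96}\,(\frac14-|x|)_+$, and define the probability densities $\nu_0\coloneqq g^2$ and $\nu_1\coloneqq(1-\alpha)g^2+\alpha1_{[-1/2,1/2]}$. Let $|\tau|\le1/4$ and $g_\tau\coloneqq g(\cdot-\tau)$. The interval $[\tau-\frac12,\tau+\frac12]$ contains the support of $\nu_0$. As $g$ is Lipschitz, on this interval
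\[
|\nu_0-\nu_1(\cdot-\tau)|=O(|\tau|g_\tau+\tau^2+\alpha),\qquad \nu_1(\cdot-\tau)\ge g_\tau^2/2+\alpha .
\]
Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence gives
\begin{equation}\label{eq:KL}
\KL\bigl(\nu_0,\nu_1(\cdot-\tau)\bigr)=O(\tau^2+\tau^4/\alpha+\alpha).
\end{equation}

Consider two experiments, both using the oracle of $A_0$. In the first, $L_t=(0,\xi_t)$ with independent $\xi_t\sim\nu_0$. In the second, $L_t=(-\Delta w,\xi_t)$ with independent $\xi_t\sim\nu_1$. All these losses are bounded by $1$ on $A_w$. Let $\Prob_0$ and $\Prob_1$ be the resulting joint laws of $w$, the forecaster's randomness and its observations. Let $\mathcal E$ be the event that no query reveals $w$ and that $\sum_tw\tp\bar x_t\le T/2$.

Under $\Prob_0$ the run is independent of $w$, and $\|\bar x_t\|_2\le\rho\le2$. If $\rho=2$, no query can reveal $w$. Otherwise, by Hoeffding's inequality, some query does so with probability at most $Q\exp(-9\rho^2m/32)=Q^{-7/2}\le1/8$. Likewise the second condition of $\mathcal E$ fails with probability at most $e^{-m/32}\le1/8$. So $\Prob_0[\mathcal E]\ge3/4$.

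Under $\Prob_0$ the shifts $\tau_t\coloneqq-\Delta w\tp\bar x_t$ satisfy $|\tau_t|\le1/4$, $\E\tau_t^2\le\alpha$ and $\E\tau_t^4\le3\alpha^2$. By the chain rule and \eqref{eq:KL}, $\KL(\Prob_0,\Prob_1)=O(T\alpha)$, which is at most $\frac38\ln(1/\delta)$ for small $c_0$. Data processing gives
\[
\KL(\Prob_0,\Prob_1)\ge\Prob_0[\mathcal E]\ln\frac{1}{\Prob_1[\mathcal E]}-\ln2,
\]
and hence $\Prob_1[\mathcal E]\ge2^{-4/3}\sqrt\delta>\delta$.

Our instance is $A_w$ with the losses of the second experiment. On $\mathcal E$ its run coincides with that of the second experiment, and the regret against $(w,1)$ is $\Delta(T-\sum_tw\tp\bar x_t)\ge\Delta T/2$. The claim follows from $\rho^2\le16\min\{m,\ln Q\}/m$.
\end{proof}

The other term comes from repeating the hypercube construction of \citet{DHK}. We include the argument because we need a bound in probability.

\begin{lemma}
Under the assumptions of Theorem~\ref{thm:lower}, there is a random oblivious instance on which the tracking regret is $\Omega(\min\{T,n\sqrt{ST}\})$ with probability greater than $1/10$.
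\end{lemma}
\begin{proof}
We may assume $S\le T$. Let $A=\{\pm1\}^n$, split the rounds into at most $S$ blocks of length at most $H\coloneqq\lceil T/S\rceil$, and put $\Delta\coloneqq\min\{1/2,n/(4\sqrt H)\}$. Each block has an independent uniform $w\in A$, which is also its comparator. Within the block, $L_t=\pm e_i$ independently in each round, where $i$ is uniform and the sign has mean $-\Delta w_i$.

Suppose first that the forecaster plays vertices. Then it observes a sign with mean $-\Delta w\tp x_t/n$. Flipping $w_i$ changes the law of the observations up to the end of the block by a divergence of at most $6H\Delta^2/n^2\le3/8$. Pinsker's inequality gives $\E[w_ix_{t,i}]\le1/2$. Therefore
\[
\bar R\coloneqq\sum_t\Delta(1-w\tp x_t/n)\in[0,2\Delta T]
\]
has mean at least $\Delta T/2$, and is at least $\Delta T/4$ with probability at least $1/7$. The regret differs from $\bar R$ by a martingale of variance at most $4T$. By Chebyshev's inequality the difference exceeds $\Delta T/8$ with probability at most $256/(\Delta^2T)$, which is below $1/42$ for large $n_0$.

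If the forecaster may play arbitrary points of $P$, we move the noise into a separate coordinate. Take $m\coloneqq n-1$, $A=\{\pm1\}^m\times\{1\}$ and $L_t=(-\Delta w/m,\xi_t)$, with $w\in\{\pm1\}^m$ drawn per block, $\xi_t\sim\nu_0=g^2$ as in the previous proof, and $\Delta\coloneqq\min\{1/2,c_1m/\sqrt H\}$. Flipping $w_i$ shifts an observation by at most $2\Delta/m$. As $g$ is Lipschitz with bounded support, the Hellinger affinity of the two laws of an observation is $1-O(\Delta^2/m^2)$, whatever the history. By induction over the rounds, the affinity of the laws of all observations up to the end of the block is $1-O(H\Delta^2/m^2)$. For a small constant $c_1$ their total variation distance is thus at most $1/2$. This again gives $\E[w_ix_{t,i}]\le1/2$, and the rest is unchanged with $m$ in place of $n$.
\end{proof}

\section{Concluding remarks}

A factor $\ln^{5/2}T$ remains between Theorems~\ref{thm:main} and~\ref{thm:lower}, and they match only for budgets $Q$ above a fixed polynomial. We have not tried to minimize this polynomial. The lower bound concerns algorithms that see $P$ only through the oracle, so it leaves room for a better confidence term on explicitly described families, such as matching polytopes.

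\appendix

\section{A full-information algorithm for dyadic intervals}\label{sec:track}

Algorithm~\ref{alg:track} combines known tools. Each dyadic interval has its own learner, as in \citet{DGS}. This learner follows the perturbed leader with the adaptive Gaussian perturbation of \citet{Wei}, applied to clipped losses. The learners are aggregated as specialists \citep{FSSW}.

\begin{algorithm}
\caption{\Alg{Track}}\label{alg:track}
\begin{algorithmic}[1]
\REQUIRE a power of two $T$, $\Lambda=1+\log_2T$, failure probability $\delta_0$
\STATE $m\leftarrow\lceil8T\ln((3T)^dT\Lambda/\delta_0)\rceil$
\STATE $\theta_J\leftarrow0$, $G_J\leftarrow\Id$, $w_J\leftarrow1$ for all dyadic $J\subseteq[1,T]$
\FOR{$t=1$ \TO $T$}
\STATE For $J\ni t$, let $p_t^J$ be the empirical distribution of $m$ fresh draws of $\opt(\theta_J+G_J^{1/2}z)$.
\STATE Output $p_t\leftarrow\sum_{J\ni t}w_Jp_t^J/\sum_{J\ni t}w_J$ and receive $g_t$ with $|g_t|_A\le1$.
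\FOR{all $J\ni t$}
\STATE $\tilde g\leftarrow g_t/\max\{1,2\|g_t\|_{G_J^{-1}}\}$;\quad $\theta_J\leftarrow\theta_J-\tilde g$;\quad $G_J\leftarrow G_J+\tilde g\tilde g\tp$
\STATE $\lambda_t^J\leftarrow\E_{x\sim p_t^J}[g_t\tp x-3(g_t\tp x)^2]$
\ENDFOR
\STATE $w_J\leftarrow w_Je^{-\lambda_t^J/4}/Z_t$ for $J\ni t$, where $Z_t$ is chosen to preserve $\sum_{J\ni t}w_J$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:track}
Assume \eqref{eq:normal}, and let $g_t$ depend arbitrarily on $p_t$ and the past. With probability at least $1-\delta_0$, for all dyadic $J\subseteq[1,T]$ and all $u\in A$,
\[
\sum_{t\in J}\E_{x\sim p_t}\,g_t\tp(x-u)\le7\sum_{t\in J}\E_{x\sim p_t}(g_t\tp x)^2+O(d\Lambda).
\]
\end{proposition}
\begin{proof}
\emph{One learner.} Fix $J$ and omit it from the notation. Let $\bar p_t$ be the law of $\opt(\theta+G^{1/2}z)$ in round $t$. The potential $\E_zh(\theta+G^{1/2}z)$ is initially at most $2d$, and is always at least $\theta\tp u$. With $\theta$ and $G$ taken before the update of round $t$, put $\alpha_t\coloneqq\|\tilde g\|_{G^{-1}}\le1/2$ and $\varsigma_t^2\coloneqq\E_{\bar p_t}(g_t\tp x)^2$, and let
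\[
\varphi(s)\coloneqq\E_zh(\theta+s\tilde g+G^{1/2}z),\qquad \mu(s)\coloneqq\E_z\,\tilde g\tp\opt(\theta+s\tilde g+G^{1/2}z).
\]
The likelihood ratio of the shift by $s\tilde g$ has variance $e^{s^2\alpha_t^2}-1\le s^2\alpha_t^2e^{s^2/4}$. By Cauchy--Schwarz, $|\mu(s)-\mu(0)|\le\varsigma_t\alpha_t|s|e^{s^2/8}$. Therefore
\[
\varphi(s)-\varphi(0)\le s\mu(s)\le s\mu(0)+\varsigma_t\alpha_ts^2e^{s^2/8}.
\]
The updated potential is $\E\varphi(\zeta-1)$ for a standard normal $\zeta$. So the potential grows by at most
\[
-\mu(0)+O(\varsigma_t\alpha_t)\le-\E_{\bar p_t}\tilde g\tp x+\varsigma_t^2+O(\alpha_t^2).
\]
If $\tilde g\ne g_t$, then $\alpha_t=1/2$, so $|(g_t-\tilde g)\tp(x-u)|\le8\alpha_t^2$ holds for all $x\in A$ in every round. The final $G$ has diagonal entries at most $1+T$, whence
\[
\sum_t\alpha_t^2\le2\sum_t\ln(1+\alpha_t^2)=2\ln\det G=O(d\Lambda).
\]
Summing over $t\in J$ yields
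\begin{equation}\label{eq:one}
\sum_{t\in J}\E_{\bar p_t}\bigl[g_t\tp x-(g_t\tp x)^2\bigr]\le\sum_{t\in J}g_t\tp u+O(d\Lambda).
\end{equation}

\emph{Sampling.} Fix $g$ with $|g|_A\le1$, and let $X\coloneqq g\tp x$ and $Y\coloneqq X-3X^2$. Then $|Y|\le4|X|\le4$, and $e^y\le1+y+y^2$ for $y\le1$ gives
\[
\E_{\bar p_t}e^{Y/8}\le\exp\bigl(\E_{\bar p_t}[X-X^2]/8\bigr).
\]
Hence $\E_{p_t^J}Y\le\E_{\bar p_t}[X-X^2]+1/T$, except with probability $e^{-m/(8T)}$. Take a union bound over the $T\Lambda$ pairs $(t,J)$ and over a $1/T$-net of the unit ball of $|\cdot|_A$ with at most $(3T)^d$ points. With probability at least $1-\delta_0$, the inequality then holds for all $t$, $J$ and $g$, with $11/T$ in place of $1/T$. On this event \eqref{eq:one} gives
\[
\sum_{t\in J}\lambda_t^J\le\sum_{t\in J}g_t\tp u+O(d\Lambda).
\]

\emph{Aggregation.} With $g=g_t$, Jensen's inequality gives
\[
Z_t\le\E_{p_t}e^{-Y/4}\le\exp\bigl(-\E_{p_t}[X-7X^2]/4\bigr).
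\]
The total weight never changes, so $w_J\le2T$ at the end of $J$. Taking logarithms,
\[
\sum_{t\in J}\E_{p_t}\bigl[g_t\tp x-7(g_t\tp x)^2\bigr]\le\sum_{t\in J}\lambda_t^J+4\ln(2T).\qedhere
\]
\end{proof}

\section{Concentration inequalities}\label{sec:conc}

\begin{theorem}[\citealp{Maurey}]\label{thm:Maurey}
For every closed $K\subseteq\R^d$ of positive Gaussian measure, the Euclidean distance to $K$ satisfies $\E\exp(\dist(z,K)^2/4)\le1/\Prob[z\in K]$.
\end{theorem}

The next lemma is a martingale form of the classical comparison between random signs and Gaussians.

\begin{lemma}\label{lem:cx}
Let $(\mathcal G_t)$ be a filtration, and let $X_1,\dots,X_m$ be random vectors such that $X_t$ is $\mathcal G_{t+1}$-measurable and symmetric given $\mathcal G_t$. Suppose that $\sum_tX_tX_t\tp\preceq\frac2\pi\kappa^2\,\Id$ for a constant $\kappa$. Then $\E[\varphi(\sum_tX_t)\mid\mathcal G_1]\le\E_z\varphi(\kappa z)$ for every nonnegative convex $\mathcal G_1$-measurable function $\varphi$.
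\end{lemma}
\begin{proof}
Put
\[
\Phi_t\coloneqq\E_z\varphi\Bigl(\sum_{j\le t}X_j+\Bigl(\kappa^2\Id-\frac\pi2\sum_{j\le t}X_jX_j\tp\Bigr)^{1/2}z\Bigr),
\]
and let $\zeta$ be an independent standard normal variable. By symmetry, $\E[\Phi_t\mid\mathcal G_t]$ is unchanged if $X_t$ is replaced by $\operatorname{sign}(\zeta)X_t$ in the first sum. By Jensen's inequality it does not decrease if this is in turn replaced by $\sqrt{\pi/2}\,\zeta X_t$. Averaging over $\zeta$ and $z$ now gives exactly $\Phi_{t-1}$. So $\E[\Phi_m\mid\mathcal G_1]\le\Phi_0=\E_z\varphi(\kappa z)$, while $\Phi_m\ge\varphi(\sum_tX_t)$ by Jensen's inequality.
\end{proof}

\section{Distribution generation}\label{sec:design}

Algorithm~\ref{alg:design} is a coordinate ascent for the determinant criterion of \citet{KW}, with a penalty for missing the prescribed mean. \citet{ZL} use the log-determinant of lifted actions, optimized over all of $A$, as a regularizer. Here only the actions that we encounter are examined.

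The state consists of two nonnegative weight functions $w,\pi$ on $A$, with total weights $|w|,|\pi|$. For a target mean $\hat x$ they determine
\begin{gather*}
H\coloneqq\sum_xw_xxx\tp,\qquad
\phi\coloneqq M^2\Bigl(\sum_x(w_x-\pi_x)x-\hat x\Bigr),\qquad
\Pi\coloneqq\frac{\|\phi\|_2^2}{2M^2}+M|\pi|,\\
q\coloneqq w/|w|,\qquad C\coloneqq H/|w|=\E_{x\sim q}\,xx\tp,\qquad f\coloneqq|w|(\phi+\one).
\end{gather*}
By \eqref{eq:normal}, the pair $(C,f)$ covers $y\in A$ if and only if $\|y\|^2_{H^{-1}}\le\phi\tp y+1$.

\begin{algorithm}
\caption{\Alg{Design}}\label{alg:design}
\begin{algorithmic}[1]
\REQUIRE distribution $p$ on $A$ with mean $\hat x$, number $M\ge14d$, a rule producing a finite test sample of actions for any candidate $(C,f)$
\STATE $w\leftarrow p$ plus weight $1/M$ on each $e_i$;\quad $\pi\leftarrow0$;\quad $\tau\leftarrow1/(6dM^2)$
\LOOP
\IF{$h(\phi)>M+1$}
\STATE add $\tau$ to $\pi_y$ for $y=\opt(\phi)$ \label{line:cap}
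\ELSIF{$\phi\tp\hat x+\Pi>3d$}
\STATE multiply $w$ and $\pi$ by $1-\tau$ \label{line:scale}
\ELSE
\STATE List a fresh test sample, $\opt(-\phi)$, and the actions $x$ and $\opt(\pm C^{-1}x)$ for all $x\in\supp w$.
\STATE If $(C,f)$ covers all listed actions, \textbf{return} $(q,C,f)$.
\STATE Otherwise add $\tau$ to $w_y$ for one uncovered listed action $y$. \label{line:add}
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:design}
Assume \eqref{eq:normal}. Whatever the test samples are, Algorithm~\ref{alg:design} stops within $22d^2M^2\ln M$ iterations. Its output satisfies:
\begin{enumerate}
\item $0\le f\tp x\le2M$ for all $x\in A$, and $f\tp\hat x\le6d$;
\item $|L\tp(\E_{x\sim q}x-\hat x)|\le14d/M$ whenever $|L|_A\le1$;
\item $\supp q$ contains $\supp p$ and all $e_i$, and every $x\in\supp q$ is covered and has $|C^{-1}x|_A\le2M$.
\end{enumerate}
\end{proposition}
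\begin{proof}
Positive weights stay positive, so $H$ is always invertible. If $|L|_A\le1$, then $\|L\|_2\le\sqrt d$, and thus
\begin{equation}\label{eq:mean}
\Bigl|L\tp\Bigl(\sum_xw_xx-\hat x\Bigr)\Bigr|\le|\pi|+\frac{\sqrt d\,\|\phi\|_2}{M^2}\le\frac{\Pi+\sqrt{2d\Pi}}{M}.
\end{equation}
For $L=\one$ the left side is $\bigl||w|-1\bigr|$.

Consider the potential $\Phi\coloneqq\ln\det H-\Pi$. Initially $H\succeq\Id/M$ and $\phi=M\one$, so $\Phi\ge-d\ln M-d/2$. At all times $\tr H\le4d|w|$, so by \eqref{eq:mean}
\[
\ln\det H\le d\ln(4|w|)\le d\ln4+d(2\Pi+d)/M\le2d+\Pi,
\]
that is, $\Phi\le2d$. We show that every update raises $\Phi$ by at least $\tau/2$, using $\|y\|_2^2\le4d$ for $y\in P$.

Line~\ref{line:cap} raises it by
\[
\tau(\phi\tp y-M)-\tau^2M^2\|y\|_2^2/2\ge\tau-2dM^2\tau^2\ge\tau/2 .
\]
For Line~\ref{line:scale}, let $\mu\coloneqq\hat x+\phi/M^2$, so that $\|\mu\|_2^2\le8d+2\|\phi\|_2^2/M^4$. The increase is
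\[
d\ln(1-\tau)+\tau\phi\tp\mu-\tau^2M^2\|\mu\|_2^2/2+\tau M|\pi|\ge\tau(-2d+\phi\tp\hat x+\Pi-1)\ge\tau .
\]
In Line~\ref{line:add} we know that $\phi\tp y\le M+1$. Hence $\kappa\coloneqq\min\{\|y\|^2_{H^{-1}},M+2\}\ge\phi\tp y+1$, and the increase is at least
\[
\ln(1+\tau\kappa)-\tau\phi\tp y-2dM^2\tau^2\ge\tau-3dM^2\tau^2=\tau/2 .
\]
So there are at most $1+12d^2M^2(\ln M+5/2)\le22d^2M^2\ln M$ iterations.

At termination $\opt(-\phi)$ is covered, so $-1\le\phi\tp x\le M+1$ on $P$. Together with $\phi\tp\hat x+\Pi\le3d$, this gives $\Pi\le4d$ and $\phi\tp\hat x\le3d$. The right side of \eqref{eq:mean} is then at most $7d/M$. In particular $\bigl||w|-1\bigr|\le7d/M\le1/2$, which yields (i). Item (ii) follows from \eqref{eq:mean} and
\[
\E_qx=\sum_xw_xx+(1-|w|)\,\E_qx .
\]
For (iii), let $x\in\supp q$ and $y=\opt(\pm C^{-1}x)$. Both are covered, so $|y\tp C^{-1}x|\le\|y\|_{C^{-1}}\|x\|_{C^{-1}}\le2M$ by (i).
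\end{proof}

\end{document}
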